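# A Short Proof of Fourier-based Learning for Non-parametric Choice Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Song, Nguyen and Nguyen showed that a choice function on $n$ products that is $\varepsilon$-close to an $s$-sparse function of degree $d$ can be learned in polynomial time from $O(ds^2\log n\,\log(sd\log n)/\varepsilon^2)$ observed purchases. We give a short proof based on one variance calculation and a majority vote. It also lowers the number of queries to $O(sd\log(n/\varepsilon)/\varepsilon+s/\varepsilon^2)$. Their further claim that every choice function is learnable from $\tilde O(\log n/\varepsilon^4)$ queries is false. We give an exponential lower bound, and we prove the claim, with fewer queries, for the class of models that their argument treats.

## 1 Introduction

A non-parametric choice model assigns purchase probabilities to each of the $2^n$ assortments of $n$ products. A seller who offers an assortment sees only one customer's decision. The question is how many such observations are needed to estimate the model.

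Song, Nguyen and Nguyen (2024), henceforth SNN, study this question through the Fourier expansion of the choice function. Their main result, Theorem 6, is that a function $\varepsilon$-close to an $s$-sparse function of degree $d$ can be learned in time $\mathsf{poly}(n,s,1/\varepsilon)$ from

$$O\big(ds^2\log n\,\log(sd\log n)/\varepsilon^2\big) \tag{1}$$

queries. The statement does not name the final error, and the argument gives $O(\varepsilon)$.

Their proof thresholds the spectrum and isolates each significant coefficient by hashing. It then checks that the hash matrices have full rank, estimates the Fourier weights of cosets, and decodes each location with a measurement scheme of Amrollahi et al. (2019). This procedure is repeated to recover missed coefficients, whose values are finally estimated with a vector martingale inequality.

Our proof needs none of these steps. It uses Parseval's identity, Markov's inequality, the Hoeffding bound for a majority vote, and two observations.

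First, an average over pairwise independent points estimates a Fourier coefficient with a variance that does not depend on $n$. This one fact serves both to locate the coefficients and to estimate them.

Second, there is no need to find every significant coefficient. With a list of $B$ candidates, our procedure misses a coefficient of weight $w$ with probability $O(1/(Bw))$, apart from a negligible term. The expected loss is therefore $O(1/B)$ per coefficient, whatever its weight, and a single run with $B=O(s/\varepsilon)$ suffices.

The result, Theorem 1, improves (1) by at least a factor of order $s$ and attains error $(1+\eta)\varepsilon$ for any fixed $\eta>0$. Its whole proof is in Section 4.2.

SNN also state, as their Theorem 7, that every choice function is learnable from $\tilde O(\log n/\varepsilon^4)$ queries. Proposition 1 refutes this. The statement does hold for mixtures of decision lists, which are the binary choice forests of their Definition 8 and include all ranking models. We prove this case in Theorem 2.

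### 1.1 Related works

The search for large Fourier coefficients by queries goes back to Goldreich and Levin (1989) and Kushilevitz and Mansour (1993). We sample on a random affine subspace and try every possible restriction of the unknown character to it. This idea comes from Rackoff's proof of the Goldreich–Levin theorem (see Goldreich, 2001) and from Levin (1993). Bshouty et al. (2004) developed it for learning.

The work closest to ours in method is Feldman (2007). He combines this sampling scheme with non-adaptive parity learners, one of which uses sparse random queries, to find low-degree coefficients. His resulting query bound for DNF formulas grows as $\log^2 n$. Our locating procedure is a variant of that combination for vector-valued responses.

A second line of work concerns sparse Walsh–Hadamard transforms. Amrollahi et al. (2019) learn real-valued sparse functions of low degree from $O(sd\log n)$ evaluations and also give a robust algorithm. Kang et al. (2025) use shifted subspaces with BCH decoding and message passing. Random partitions of coordinates are standard in this area, as in the sketch of Charikar et al. (2002), and so is bounding the total weight of missed coefficients. The sparse Fourier transform of Cheraghchi and Lyu (2026) also locates coefficients without isolating them. Our contribution is a short analysis that obtains the SNN theorem from these known ideas.

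Section 2 fixes notation. Section 3 approximates decision forests by sparse functions and is used only for Theorem 2. Section 4 proves the learning results and the lower bound. The appendix, which the main proof does not use, shows that our normalization can be dropped and that error exactly $\varepsilon$ is unattainable.

## 2 Preliminaries

### 2.1 Choice functions

Let $n\ge2$. We identify subsets of $[n]$ with vectors in $\{0,1\}^n$ and add them modulo 2. A *choice function* is a map $f:\{0,1\}^n\to\mathbb R^n$ with $f_i(x)\ge0$, $\sum_i f_i(x)\le1$, and $f_i(x)=0$ when $x_i=0$. Here $f_i(x)$ is the probability that product $i$ is bought from assortment $x$.

A *decision tree* tests one variable at each internal node and has leaves labelled by $0,e_1,\dots,e_n$. Redundant tests can be deleted, so we assume that no path tests a variable twice. A *decision list* is a tree with at most one internal node on each level. A ranking is a decision list that returns the first available option. A *decision forest* is a convex combination of trees, and a *ranking model* is a convex combination of rankings.

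### 2.2 Discrete Fourier Analysis

Write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product. For $f:\{0,1\}^n\to\mathbb R^n$ and uniform $x$, put

$$\chi_S(x)=(-1)^{S\cdot x},\qquad \widehat f(S)=\mathbb E[\chi_S(x)f(x)],\qquad w_S=\|\widehat f(S)\|^2 .$$

Then $f=\sum_S\widehat f(S)\chi_S$, and Parseval's identity reads

$$\|f\|_2^2:=\mathbb E\|f(x)\|^2=\sum_S w_S .$$

The *error* of $h$ is $\|f-h\|_2^2$, and $h$ is *$\varepsilon$-close* to $f$ if this is at most $\varepsilon$. A function is *$s$-sparse* if it has at most $s$ nonzero coefficients. Its *degree* is the largest $|S|$ with a nonzero coefficient.

For $s\ge1$ and $1\le d\le n$, let $\mathrm{opt}=\mathrm{opt}_{s,d}(f)$ be the least error of an $s$-sparse function of degree at most $d$. By Parseval's identity, there is a family $\mathcal G$ of at most $s$ sets, each with $|S|\le d$ and $w_S>0$, such that

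$$\mathrm{opt}=\sum_{S\notin\mathcal G}w_S . \tag{2}$$

We use the following case of the inequality of Hoeffding (1963).

**Fact 1.** *If each of $T$ independent events has probability at most $1/4$, then the probability that at least $T/2$ of them occur is at most $e^{-T/8}$.*

## 3 Fourier Representation of Decision Forests

The next lemma is the truncation argument of Kushilevitz and Mansour (1993), which SNN adapted to forests.

**Lemma 1.** *Let $f$ be a decision forest and $\eta>0$. Suppose that each tree has at most $\ell$ leaves of depth at most $d$, and sends a uniform input to a deeper leaf with probability at most $\eta$. Then $\mathrm{opt}_{s,d}(f)\le4\eta$ for $s=\lceil\ell^2/\eta\rceil$.*

*Proof.* Relabel the deeper leaves by $0$ and call the resulting forest $g$. Each tree moves by at most $\sqrt\eta$ in norm, so $\|f-g\|_2\le\sqrt\eta$.

A leaf of depth $j$ contributes its label times $j$ factors of the form $(1\pm\chi_{\{i\}})/2$. This product has degree at most $j$, and the norms of its coefficients sum to at most 1. Hence $g$ has degree at most $d$ and $\sum_S\|\widehat g(S)\|\le\ell$.

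Delete the coefficients of $g$ with norm below $\eta/\ell$. At most $\ell^2/\eta$ remain, and the deleted weight is at most $(\eta/\ell)\ell=\eta$. The resulting function is within $2\sqrt\eta$ of $f$ in norm. □

## 4 Fourier-based Learning

### 4.1 Data Access Model

A query at $x$ returns a random vector $y(x)$ with mean $f(x)$. Every query uses fresh randomness, even at a repeated point. We normalize so that

$$\mathbb E\|y(x)\|^2\le1\quad\text{for uniform }x. \tag{3}$$

In particular, $\sum_S w_S\le1$.

The *sample oracle* returns $e_i$ when the customer buys product $i$, and $0$ when she buys nothing, so it satisfies (3). SNN also allow mean-zero noise of norm at most a constant $\gamma$, added to a function with $\|f(x)\|\le1$. Dividing the responses by $\sqrt{1+\gamma^2}$ then gives (3) and changes $\varepsilon$ by a constant factor.

As in SNN, the failure probability $\delta$ is an arbitrary fixed constant.

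### 4.2 Learning Sparse and Low-degree Functions

**Theorem 1.** *Let $f:\{0,1\}^n\to\mathbb R^n$ be given by an oracle satisfying (3), and let $0<\varepsilon<1$. With probability at least $1-\delta$, Algorithm 2 returns a function $h$ with*

$$\|f-h\|_2^2\le\mathrm{opt}_{s,d}(f)+\varepsilon .$$

*It runs in time $\mathsf{poly}(n,s,1/\varepsilon)$, and it makes*

$$O\Big(\frac{sd\log(n/\varepsilon)}{\varepsilon}+\frac{s}{\varepsilon^2}\Big)$$

*non-adaptive queries.*

Since $\ln(1/\varepsilon)\le1/\varepsilon$, the number of queries is $O(sd\log n/\varepsilon^2)$, which is within (1). Under the hypothesis $\mathrm{opt}\le\varepsilon$ of SNN, running the algorithm with accuracy $\eta\varepsilon$ gives error $(1+\eta)\varepsilon$. Thus Theorem 1 contains their Theorem 6.

We begin with the variance calculation.

**Lemma 2.** *If the points $x^1,\dots,x^m$ are uniform and pairwise independent, then for every $S$,*

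$$\mathbb E\,\Big\|\frac1m\sum_{j=1}^m\chi_S(x^j)\,y(x^j)-\widehat f(S)\Big\|^2\le\frac1m .$$

*Proof.* The vectors $\chi_S(x^j)y(x^j)-\widehat f(S)$ are pairwise independent with mean zero, so the cross terms in the square have mean zero. By (3), each vector has mean squared norm at most $1-w_S\le1$. □

#### 4.2.1 Identifying Fourier Bases

Let $B=2^k$, and let $H$ be a binary $n\times k$ matrix. To *probe* a point $x$ means to query $x+Hu$ for every $u\in\{0,1\}^k$ and to compute

$$F_b(x)=\frac1B\sum_{u}(-1)^{b\cdot u}\,y(x+Hu)\qquad\text{for all }b\in\{0,1\}^k .$$

For $b=H^\top S$, the vector $F_b(x)$ will be an estimate of $\chi_S(x)\widehat f(S)$. Flipping a block of coordinates of $x$ reverses the latter vector exactly when the block contains an odd number of elements of $S$. A small random block containing $i$ therefore tests whether $i\in S$.

> **Algorithm 1: Locate**
>
> **Input:** query access to $f$, degree $d$, list size $B=2^k$, number of rounds $T$.
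>
> 1. Draw $H\in\{0,1\}^{n\times k}$ uniformly.
> 2. Repeat $T$ times, independently:
>    - Draw a uniform $x$. Place each product independently and uniformly in one of $8d$ blocks $A_1,\dots,A_{8d}$.
>    - Probe $x,\ x+A_1,\ \dots,\ x+A_{8d}$.
>    - For all $b$ and $j$ with $\langle F_b(x),F_b(x+A_j)\rangle<0$, let $b$ cast one vote for each product in $A_j$.
> 3. Let $S_b$ be the set of products with more than $T/2$ votes from $b$.
>
> **Return** $\mathcal L=\{S_b:b\in\{0,1\}^k\}$.

**Lemma 3.** *If $|S|\le d$ and $w_S>0$, then*

$$\Pr[S\notin\mathcal L]\le\frac{16}{Bw_S}+ne^{-T/8}.$$

*Proof.* Put $a=\widehat f(S)$ and $b=H^\top S$. Since $(-1)^{b\cdot u}=\chi_S(Hu)$,

$$Z_S(x):=\chi_S(x)F_b(x)=\frac1B\sum_u\chi_S(x+Hu)\,y(x+Hu).$$

When $x$ and $H$ are uniform and independent, the points $x+Hu$ are uniform and pairwise independent. Indeed, $x+Hu$ is uniform and independent of $H$, while the difference $H(u+u')$ is uniform for $u\ne u'$. By Lemma 2, the quantity

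$$V(H)=\mathbb E\big[\|Z_S(x)-a\|^2\,\big|\,H\big]$$

has mean at most $1/B$. By Markov's inequality, $V(H)\le w_S/16$ except with probability $16/(Bw_S)$. Fix such an $H$.

Consider one product $i$ in one round, and let $A$ be the block containing $i$. Write $Z=Z_S(x)$ and $Z'=Z_S(x+A)$. Expanding the squares gives

$$\|Z-a\|^2+\|Z'-a\|^2=w_S+\|Z+Z'-a\|^2-2\langle Z,Z'\rangle .$$

The left side has mean $2V(H)\le w_S/8$, because $x$ and $x+A$ are both uniform. It is at least $w_S$ whenever $\langle Z,Z'\rangle\le0$, so that event has probability at most $1/8$. The event that $A$ meets $S\setminus\{i\}$ also has probability at most $d/(8d)=1/8$. If neither occurs, then

$$\langle F_b(x),F_b(x+A)\rangle=\chi_S(A)\,\langle Z,Z'\rangle$$

is negative exactly when $i\in S$.

So in each round, $b$ decides wrongly whether $i\in S$ with probability at most $1/4$. Given $H$, the rounds are independent. Fact 1 and a union bound over $i$ show that $S_b=S$ except with probability $ne^{-T/8}$. □

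#### 4.2.2 Learning Algorithm

We estimate the coefficient of every set on the list. Spurious sets need not be removed, since they add only their estimation error.

> **Algorithm 2: Learn**
>
> **Input:** query access to $f$, and $s,d,\varepsilon$.
>
> 1. Put $\alpha=\delta\varepsilon/3$. Let $B$ be the least power of two with $B\ge16s/\alpha$. Put $T=\lceil8\ln(n/\alpha)\rceil$ and $m=\lceil B/\alpha\rceil$.
> 2. Run Locate to obtain $\mathcal L$.
> 3. Query $m$ fresh independent uniform points $x^1,\dots,x^m$. For each $S\in\mathcal L$, put $c_S=\frac1m\sum_j\chi_S(x^j)y(x^j)$.
>
> **Return** $h=\sum_{S\in\mathcal L}c_S\chi_S$.

*Proof of Theorem 1.* By Parseval's identity and (2), we have $\|f-h\|_2^2\le\mathrm{opt}+X$, where

$$X=\sum_{S\in\mathcal G\setminus\mathcal L}w_S+\sum_{S\in\mathcal L}\|c_S-\widehat f(S)\|^2 .$$

Apply Lemma 3 to the first sum. Apply Lemma 2 to the second, conditionally on $\mathcal L$. Since $|\mathcal L|\le B$ and $\sum_S w_S\le1$,

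$$\mathbb EX\le\sum_{S\in\mathcal G}w_S\Big(\frac{16}{Bw_S}+ne^{-T/8}\Big)+\frac Bm\le\frac{16s}{B}+ne^{-T/8}+\frac Bm\le3\alpha=\delta\varepsilon .$$

Markov's inequality gives $X\le\varepsilon$ with probability at least $1-\delta$.

The algorithm makes $(8d+1)BT+m$ queries, which is the stated bound, and no query depends on an earlier response. The computation consists of polynomially many sums and inner products. □

### 4.3 Learning Choice Models

We now apply Theorem 1 to forests. The notation $\tilde O$ hides powers of $\log(2/\varepsilon)$ and, in the second part, of $\log(2\ell)$.

**Theorem 2.** *The following are learnable from the sample oracle with error at most $\varepsilon$.*

1. *Convex combinations of decision lists, including all ranking models, with $\tilde O(\log n/\varepsilon^2+1/\varepsilon^3)$ queries and time $\mathsf{poly}(n,1/\varepsilon)$.*
2. *Decision forests with at most $\ell$ leaves per tree, with $\tilde O(\ell^2\log n/\varepsilon^2+\ell^2/\varepsilon^3)$ queries and time $\mathsf{poly}(n,\ell,1/\varepsilon)$.*

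*Proof.* Put $\eta=\varepsilon/5$. A list has at most $d+1$ leaves of depth at most $d$, and reaches a deeper leaf with probability at most $2^{-d}$. So in the first case, Lemma 1 applies with $d=\lceil\log_2(1/\eta)\rceil$ and $\ell=d+1$.

A tree with at most $\ell$ leaves reaches a leaf deeper than $d$ with probability at most $\ell2^{-d}$. So in the second case, Lemma 1 applies with $d=\lceil\log_2(\ell/\eta)\rceil$.

In either case, replace $d$ by $n$ if it exceeds $n$. Theorem 1 with $s=\lceil\ell^2/\eta\rceil$ and accuracy $\eta$ gives error at most $4\eta+\eta=\varepsilon$, within the stated bounds. □

Some restriction on the choice function is necessary.

**Proposition 1.** *Every algorithm that makes at most $2^{n-2}$ queries has error at least $1/16$, with probability at least $1/2$, on some choice function.*

*Proof.* For $W\subseteq\{x:x_1=1\}$, let $f_W(x)=e_1$ if $x\in W$, and $f_W(x)=0$ otherwise. This is a choice function, and its sample oracle returns its exact value.

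Fix the algorithm's random bits and run it on $f_W$. Let $U$ be the set of unqueried points with $x_1=1$, so that $|U|\ge2^{n-2}$. The run on $f_{W\triangle U}$ is identical. Hence $W\mapsto W\triangle U$ splits these functions into pairs with a common output.

The members of a pair are at distance $(|U|/2^n)^{1/2}\ge1/2$, so the output has error at least $1/16$ for one of them. Averaging over $W$ and the random bits proves the claim. □

This refutes Theorem 7 of SNN. In view of Theorem 1, it also refutes their Theorem 4, which gives every choice function an approximation whose sparsity and degree depend only on $\varepsilon$. The faulty step is their Theorem 3, a representation result taken from Chen et al. (2019). The binary choice trees of that paper are general decision trees, whereas Definition 8 of SNN admits only lists. Their Theorem 6 does not depend on this step.

## 5 Conclusion

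A variance bound and a majority vote suffice to learn sparse, low-degree choice functions from a number of purchases logarithmic in the number of products. The guarantee covers ranking models, mixtures of decision lists and forests of small trees. Arbitrary choice functions require exponentially many queries.

## Appendix

### A Removing the Normalization

SNN use $\|f(x)\|\le1$ in their proof, but do not repeat this assumption in the statement of Theorem 6. Their bound holds without it.

**Proposition 2.** *Replace (3) by the assumptions $\mathrm{opt}\le1$ and $\mathbb E\|y(x)-f(x)\|^2\le\gamma^2$, with $\gamma$ constant. Then error $\mathrm{opt}+\varepsilon$ is attainable with probability $1-\delta$, in polynomial time, from $O\big((s^2+s/\varepsilon)(d\log(ns)+1/\varepsilon)\big)$ queries. This is within (1).*

*Proof.* For a family $\mathcal K$, write $f_{\mathcal K}=\sum_{S\in\mathcal K}\widehat f(S)\chi_S$. Say that $H$ *separates* $\mathcal K$ if $S\mapsto H^\top S$ is injective on $\mathcal K$. In that case, for $S\in\mathcal K$ and $b=H^\top S$, the other characters of $\mathcal K$ average to zero in $F_b$. Therefore

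$$Z_S(x)-\widehat f(S)=\frac{\chi_S(x)}{B}\sum_u(-1)^{b\cdot u}\,(y-f_{\mathcal K})(x+Hu). \tag{4}$$

Run Locate. The matrix $H$ separates $\mathcal G$ except with probability $s^2/B$. For $S\in\mathcal G$, let $V_S(H)$ be the mean squared norm, given $H$, of the right side of (4) with $\mathcal K=\mathcal G$. The oracle $(y-f_{\mathcal G})/\sqrt{1+\gamma^2}$ satisfies (3), and its mean has coefficient zero at $S$. So Lemma 2 gives $\mathbb EV_S(H)\le(1+\gamma^2)/B$.

It follows that the sets $S\in\mathcal G$ with $V_S(H)>w_S/16$ have expected total weight at most $16s(1+\gamma^2)/B$. When $H$ separates $\mathcal G$, the voting argument of Lemma 3 gives $S_{H^\top S}=S$ for all other $S\in\mathcal G$, except with probability $sne^{-T/8}$.

Now let $\mathcal K=\{S_b:H^\top S_b=b\}$, a family that $H$ separates. For suitable $B=O(s^2+s/\varepsilon)$ and $T=O(\log(ns))$, the bounds above and Markov's inequality give

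$$\|f-f_{\mathcal K}\|_2^2\le\mathrm{opt}+\varepsilon/2$$

with probability at least $1-\delta/2$. Fix such $H$ and $\mathcal K$.

At a fresh uniform $x$, each $Z_S(x)$ has mean $\widehat f(S)$. By (4) and Parseval's identity on $\{0,1\}^k$,

$$\sum_{S\in\mathcal K}\mathbb E\|Z_S(x)-\widehat f(S)\|^2\le\mathbb E\|y(x)-f_{\mathcal K}(x)\|^2\le\gamma^2+2 .$$

Let $c_S$ be the average of $Z_S$ over $\lceil4(\gamma^2+2)/(\delta\varepsilon)\rceil$ independent probes, and return $\sum_{S\in\mathcal K}c_S\chi_S$. By Markov's inequality, estimation adds error at most $\varepsilon/2$, except with probability $\delta/2$. Each probe costs $B$ queries, which gives the stated count. □

### B Error Exactly $\varepsilon$ Is Unattainable

Under the hypothesis $\mathrm{opt}\le\varepsilon$, the factor $1+\eta$ in the error cannot be replaced by 1.

**Proposition 3.** *Let $q\ge1$ and $4q^3<2^n$. Every algorithm that makes at most $q$ queries to the sample oracle has error greater than $1/32$, with probability at least $1/8$, on some choice function with $\mathrm{opt}_{2,1}(f)\le1/32$.*

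*Proof.* Put $\beta=1/(4q)$. Choose $\theta\in\{\pm\beta\}$ and $r:\{0,1\}^n\to\{\pm1\}$ uniformly, and set

$$g_\theta(x)=x_1(\tfrac12+\theta)e_1,\qquad f(x)=g_\theta(x)+\tfrac14x_1r(x)e_1 .$$

Then $f$ is a choice function, $g_\theta$ is 2-sparse of degree 1, and $\|f-g_\theta\|_2^2=1/32$. Let $U$ be the set of unqueried points with $x_1=1$, so that $|U|\ge2^{n-1}-q\ge2^{n-2}$. Write $\|g\|_U^2=2^{-n}\sum_{x\in U}\|g(x)\|^2$.

The runs for the two values of $\theta$ can be coupled to agree with probability at least $1-2\beta q=1/2$. Also $\|g_\beta-g_{-\beta}\|_U\ge\beta$. Hence the output $h$ satisfies $\|h-g_\theta\|_U\ge\beta/2$ with probability at least $1/4$.

Given $\theta$ and the run, $r$ is still uniform on $U$. So the cross term in $\|(h-g_\theta)-(f-g_\theta)\|_U^2$ is nonnegative with conditional probability at least $1/2$. With probability at least $1/8$, therefore,

$$\|h-f\|_2^2\ge\frac{\beta^2}{4}+\frac{|U|}{16\cdot2^n}\ge\frac1{32}+\frac1{64q^2}-\frac{q}{16\cdot2^n}>\frac1{32}.$$

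Averaging over $\theta$ and $r$ gives the required function. □
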